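# The limits of tensor screening over connected regions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening reduces a high-dimensional tensor to a short list of entries that should include every important one. The important entries often form connected regions of unknown shape. In this article, we determine how much this structure can help in the two-class Gaussian model with independent entries and a cubical $R$-way predictor of size $p$. There are at most $s$ important entries, where $s\to\infty$ and $s\le p^{1-\eta}$ for a fixed $\eta>0$. Each has squared signal-to-noise ratio at least $\lambda$, and each region has at least $k$ entries, where $k\le\min(s/2,p^{1/R}/16)$. If $\lambda\to\infty$ and $k\lambda\gg\log p$, the smallest model size that allows SURE screening is asymptotically $s\{(2\ell+1)^R-(2\ell)^R\}$ with $\ell=\lfloor2\log s/\lambda\rfloor$, away from the jumps of $\ell$. For $R\ge3$ and a model size $2s\le d_n\le p^{1-\eta}$, the weakest signal that allows SURE screening is of order $1+k^{-1}\log p+(s/d_n)^{1/(R-1)}\log s$. A polynomial-time procedure, tuned with $\lambda$, attains both limits. In contrast, for $R\ge3$, smoothing the absolute mean differences with any nonnegative kernel of moderate support requires $\lambda$ of order $\log p$.

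**MSC2020 subject classifications:** 62C20, 62F07, 62H35.

**Keywords and phrases:** Connected region, minimax lower bound, SURE screening property, tensor.

## 1. Introduction

Images, scans and multichannel recordings are stored as tensors, and the number of entries in one observation is usually far above the sample size. A common first step in their analysis is screening [8]. One keeps $d_n$ entries and asks for the SURE screening property, which means that all important entries are among them with probability tending to 1.

Important entries are seldom scattered over a tensor. They form regions, and screening can make use of this [11, 15]. In particular, Min and Mai [15] proposed smoothed tensor screening (STS), which adds to the utility of each entry a multiple of the average utility of its neighbors. STS performs well in their simulations on squares, cubes, a diamond, a triangle and line segments.

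However, their theory gives STS the same signal requirement as marginal screening. It also reserves room in the model for one layer of neighbors around the important set. These results do not tell us whether either feature is necessary.

In this article, we answer both questions for connected regions of arbitrary shape. We use the two-class Gaussian model with independent entries, under the growth conditions in the abstract. The main finding is that SURE screening forces us to keep a layer of unimportant entries around the regions, and that a thicker layer compensates for a weaker signal. When $\lambda\to\infty$ and $k\lambda\gg\log p$, the width needed in the worst case is $2\log s/\lambda$. Around a specified region whose boundary size $v$ exceeds every power of $\log p$, it is $\log v/(2\lambda)$, even if the region is a perfect block. Both constants are exact.

We also propose connected tensor screening (CTS), which attains the worst-case limits. If the regions have at least $\log p$ entries and we keep $s(\log s)^{R-1}$ entries, then CTS only needs $\lambda$ to exceed a constant. The guarantee in [15] needs $\lambda\gg\log p$. For $R\ge3$, no procedure that keeps at most $p^{1-\eta}$ entries can go below a constant. Nor can STS reach a constant with any nonnegative kernel of moderate support and any nondecreasing function of the absolute mean difference.

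The closest earlier work concerns the detection of a path or a connected cluster in lattice noise [1, 2, 3, 6, 12]. The localization of regions with regular shapes is studied in [18], and selection without spatial structure in [5]. Graphlet screening [10] searches over connected sets in a graph defined by the design. Detecting a region, or estimating most of it, does not require covering its last entry. That requirement produces the trade-off studied here, which to our knowledge is new.

Several of our tools are borrowed. CTS combines cumulative sums [16] with the counting of connected sets used in percolation. The constant lower bound for $R\ge3$ follows [2] in using the unpredictable paths of [4]. The bound for a specified region combines the sparse mixture calculation of [7, 9] with the reasoning behind honest confidence regions [13]. The bound for STS uses the random rays familiar from proofs of Pólya's theorem [14].

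Section 2 reviews STS and sets up the model. Section 3 describes CTS, and Section 4 contains the upper and lower bounds. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Background

### 2.1. Smoothed tensor screening

Let $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_R}$ be the predictor, where $R\ge2$ and $p=\prod_rp_r$. Let $\mathcal D$ be the set of important indices. The distance between indices $I$ and $J$ is $\max_r|i_r-j_r|$. They are adjacent if this distance is 1. The set $\Omega_J$ of indices adjacent to $J$ has at most $\omega=3^R-1$ elements.

Given marginal utilities $\phi_{nJ}$ and a weight $c\ge0$, STS keeps the $d_n$ largest values of

$$\phi^{\rm Smooth}_{nJ}=\phi_{nJ}+\frac{c}{|\Omega_J|}\sum_{I\in\Omega_J}\phi_{nI}.$$

For the $t$-statistic, Corollary 4.1 of [15] gives the SURE screening property when $d_n\ge|\mathcal S_1|$. Here $\mathcal S_1\supseteq\mathcal D$ must be separated from its complement by a gap in the smoothed population utilities that is much larger than $(\log p/n)^{1/2}$. For block signals, their Lemma 4.1 takes $\mathcal S_1$ to be the blocks together with their neighbors.

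### 2.2. Tensor notation and model

For an index set $A$, let $N_\ell(A)$ contain the indices at distance at most $\ell$ from $A$. Let $\partial_\ell A$ contain those at distance exactly $\ell$. Connectedness always refers to the adjacency defined above. We denote by $\mathfrak C(s,k)$ the class of nonempty sets that have at most $s$ elements and whose connected components all have at least $k$ elements. We also write

$$a=2\omega^2,\qquad b_\ell=(2\ell+1)^R-(2\ell)^R.$$

Our model is that of Example 1 in [15]. We observe $n/2$ tensors from each of two classes. In class $y$, the entries are independent and normal, with means $\mu_{yJ}$ and variance 1. Then

$$Z_J=\frac{\sqrt n}{2}(\overline X_{2J}-\overline X_{1J})=\theta_J+\xi_J,\qquad\theta_J=\frac{\sqrt n}{2}(\mu_{2J}-\mu_{1J}),\tag{2.1}$$

where the $\xi_J$ are independent $N(0,1)$ variables, and $\mathcal D$ is the support of $\theta$. The parameter space is

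$$\Theta=\{\theta:\ \mathcal D\in\mathfrak C(s,k),\ \theta_J^2\ge\lambda\text{ for all }J\in\mathcal D\}.$$

Thus $\lambda=n\delta^2$, where $\delta$ is a lower bound on the population $t$-utilities of the important entries. For signals of a common size, the guarantee in [15] asks for $\lambda\gg\log p$.

A procedure $\widehat{\mathcal S}$ is *uniformly SURE* if $\inf_{\theta\in\Theta}{\rm pr}_\theta(\mathcal D\subseteq\widehat{\mathcal S})\to1$. We say that *screening to size $d_n$ is impossible* if this infimum tends to 0 for every procedure with $|\widehat{\mathcal S}|\le d_n$. Procedures may be randomized. In the submodel $\boldsymbol\mu_1=-\boldsymbol\mu_2$, the tensor $Z$ is sufficient, so our lower bounds cover all procedures based on the full data.

## 3. Connected tensor screening

CTS has three steps. First, we choose a marginal utility and a threshold $\tau$. We set $U_J=1$ if $\phi_{nJ}>\tau$, and $U_J=-1$ otherwise.

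Second, we choose a depth $h$. A *chain* from $J$ is a sequence of distinct indices $J_1=J,J_2,\dots,J_h$, in which each index after the first is adjacent to some earlier one. We compute

$$\phi_{nJ}^{\rm Conn}=\max_{\text{chains from }J}\ \min_{1\le j\le h}\ \sum_{i=1}^jU_{J_i}.\tag{3.1}$$

This utility is large when a connected set can be grown from $J$ without the negative signs ever getting far ahead of the positive ones.

Finally, we keep the $d_n$ indices with the largest values of (3.1). Define $G_\ell=\{J:\phi_{nJ}^{\rm Conn}\ge-\ell\}$. However ties are broken, CTS succeeds whenever some $\ell$ satisfies $\mathcal D\subseteq G_\ell$ and $|G_\ell|\le d_n$.

**Example 1.** Suppose that $U_J=1$ exactly on $\mathcal D\in\mathfrak C(s,h)$. Then $\phi^{\rm Conn}_{nJ}=1$ on $\mathcal D$. At distance $j<h$ from $\mathcal D$, where $j\ge1$, the best chain walks to $\mathcal D$ and then stays inside it, so $\phi^{\rm Conn}_{nJ}=-j$. Hence $G_\ell=N_\ell(\mathcal D)$ for $0\le\ell<h$. CTS spends any spare room on successive layers around the regions.

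In model (2.1) we use

$$\phi_{nJ}=|Z_J|,\qquad\tau=\gamma\sqrt\lambda,\qquad h=\lceil32\log p/\tau^2\rceil,\tag{3.2}$$

with a constant $\gamma\in(0,1)$. Neither $s$ nor $k$ needs to be known.

At most $\omega^{2j}$ connected sets of size $j$ contain a given index (Appendix A.1). The best ordering of each is found recursively from its connected subsets with one element fewer. Thus (3.1) costs $p\,\omega^{2h}h^{O(1)}$ operations in total. Under (3.2), this is polynomial in $p$ when $\lambda$ is bounded away from 0, and it is $p^{1+o(1)}$ when $\lambda\to\infty$.

## 4. Theoretical properties

### 4.1. A generic theorem

We begin with a finite-sample result for an arbitrary marginal utility.

**Condition (C1).** *For all $A\subseteq\mathcal D^c$ and $A'\subseteq\mathcal D$,*

$${\rm pr}(U_J=1\text{ for all }J\in A)\le q_0^{|A|},\qquad{\rm pr}(U_J=-1\text{ for all }J\in A')\le q_1^{|A'|}.$$

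For independent utilities, $q_0$ and $q_1$ simply bound the two marginal error probabilities. Independence is not required, however. Suppose that the noise in (2.1) is Gaussian with a covariance matrix whose eigenvalues are at most $\kappa$. Keep $\mathcal D$ as the support of $\theta$, and take $\tau=\sqrt\lambda/2$. Errors throughout a set $A$ force one of the $2^{|A|}$ sums $\sum_{J\in A}\pm\xi_J$ to be at least $|A|\sqrt\lambda/2$. Hence (C1) holds with $q_0=q_1=2e^{-\lambda/(8\kappa)}$.

**Theorem 4.1.** *Suppose that $\mathcal D\in\mathfrak C(s,h)$ and that (C1) holds with $q_1\le1/8$ and $q_0=a^{-4\nu}$, where $\nu\ge2$. For an integer $0\le\ell<h/2$, let $\ell^+=\lfloor\ell\nu/(\nu-1)\rfloor$.*

*(i) For every $J\in\mathcal D$, ${\rm pr}(J\notin G_\ell)\le2(2q_1)^{\ell+1}$.*

*(ii) We have ${\rm E}|G_\ell\setminus N_h(\mathcal D)|\le pq_0^{h/8}$ and*

$${\rm E}|G_\ell\setminus N_{\ell^+}(\mathcal D)|\le2a^{-\max(\nu,\ell)/2}|\partial_{\ell+1}\mathcal D|+pq_0^{h/8}.$$

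Each extra layer multiplies the bound on the probability of a miss by $2q_1$. The next lemma gives the cost of these layers.

**Lemma 4.1.** *If $\mathcal D\in\mathfrak C(s,k)$, then $|N_\ell(\mathcal D)|\le sb_\ell(1+\ell/k)$. A diagonal segment $\{J+i(1,\dots,1):1\le i\le L\}$ whose $\ell$-neighborhood is not cut by the border of the tensor has at least $Lb_\ell$ indices in that neighborhood.*

### 4.2. The minimax model size and signal strength

From now on we work in model (2.1). The order $R\ge2$ and the constant $\eta\in(0,1)$ are fixed, while $s,k,\lambda$ and $d_n$ may vary with $p$.

**Condition (C2).** *$p_1=\cdots=p_R=m\to\infty$, $s\to\infty$, $s\le p^{1-\eta}$ and $1\le k\le\min(s/2,m/16)$.*

**Condition (C3).** *$\lambda\to\infty$ and $k\lambda/\log p\to\infty$.*

**Theorem 4.2.** *Assume (C2), fix $\epsilon\in(0,1)$ and let $\rho=2\log s/\lambda$.*

*(i) If (C3) holds and $d_n\ge(1+\epsilon)s\,b_{\lfloor(1+\epsilon)\rho\rfloor}$, then CTS with $\gamma=\epsilon/20$ is uniformly SURE.*

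*(ii) If $\lambda$ is bounded away from 0 and $d_n\le(1-\epsilon)s\,b_{\lfloor(1-\epsilon)\rho\rfloor}$, then screening to size $d_n$ is impossible.*

The radius $\rho$ has a simple explanation. A branch of $\ell$ important entries looks like pure noise with probability about $e^{-\lambda\ell/2}$. If $\ell<\rho$, a region with many branches will have one that looks like this. Since we cannot tell where it is attached, we must keep nearly every place where it could be.

Under (C2) and (C3), the minimax model size is therefore a staircase in $\lambda/\log s$. Its first steps are as follows.

| Limit of $\lambda/\log s$ | $(2,\infty)$ | $(1,2)$ | $(2/3,1)$ | $(1/2,2/3)$ |
|---|---|---|---|---|
| Minimax $d_n/s$ for $R=2$ | 1 | 5 | 9 | 13 |
| Minimax $d_n/s$ for $R=3$ | 1 | 19 | 61 | 127 |

If $\rho\to\infty$, the minimax size is asymptotic to $Rs(4\log s/\lambda)^{R-1}$.

The next theorem drops (C3) and gives the order of the weakest signal for each model size.

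**Theorem 4.3.** *Assume (C2) and $2s\le d_n\le p^{1-\eta}$. Let*

$$\lambda_*=1+\frac{\log p}{k}+\Big(\frac{s}{d_n}\Big)^{1/(R-1)}\log s.$$

*There are constants $c_0,C_0>0$, depending only on $R$ and $\eta$, with the following properties.*

*(i) If $\lambda\ge C_0\lambda_*$, then CTS with $\gamma=1/2$ is uniformly SURE.*

*(ii) Suppose that $R\ge3$, or that $R=2$ and $\lambda_*\ge2$. If $\lambda\le c_0\lambda_*$, then screening to size $d_n$ is impossible.*

The last term of $\lambda_*$ decreases as a power of the model size. For $k\ge\log p$ and $d_n\ge s(\log s)^{R-1}$, a sample size $n\ge3C_0/\delta^2$ is enough, whatever the dimension. For $R\ge3$, enlarging the regions or the model further, within the stated ranges, gains only a constant factor.

### 4.3. The layer around a given region

The least favorable sets in Theorem 4.2 have many branches. One might hope that a procedure with a data-driven size could omit the layers when the true region is regular. The next theorem shows that it cannot, if it is to remain valid for all connected shapes.

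Fix a sequence $\theta^0\in\Theta$ with supports $\mathcal D_0\in\mathfrak C(s/2,k)$, and let

$$v=|\partial_1\mathcal D_0|,\qquad\rho_0=\frac{\log v}{2\lambda},\qquad H_\ell=N_\ell(\mathcal D_0)\setminus\mathcal D_0.$$

**Theorem 4.4.** *Assume (C2) and $\log v/\log\log p\to\infty$. Fix $\epsilon\in(0,1)$.*

*(i) Suppose that $\lambda$ is bounded away from 0 and that $\ell=\lfloor(1-\epsilon)\rho_0\rfloor\ge1$. Then every uniformly SURE procedure satisfies ${\rm E}_{\theta^0}|H_\ell\setminus\widehat{\mathcal S}|=o(|H_\ell|)$.*

*(ii) Suppose that (C3) holds, and let $\bar\ell=\lfloor(1+\epsilon)\rho_0\rfloor$. There is a uniformly SURE procedure, depending on $\mathcal D_0$, that satisfies $|\widehat{\mathcal S}\setminus N_{\bar\ell}(\mathcal D_0)|=o_P(|H_{\max(\bar\ell,1)}|)$ under $\theta^0$.*

In particular, nearly all of the first layer, which is the one included in $\mathcal S_1$ in [15], has to be kept once $\lambda\le(1-\epsilon)\log v/2$. If $\log v\sim\log s$, then $\rho_0\sim\rho/4$. In that case even a procedure built for one particular region can shrink the worst-case radius only by a factor of 4.

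### 4.4. The limits of smoothing

Let $w$ be a nonzero, nonnegative kernel supported on $\{-f,\dots,f\}^R$, and let $g$ be a nondecreasing real function. Both may depend on all the parameters. Consider the utility

$$\phi^{w,g}_J=\sum_Iw_I\,g(|Z_{J+I}|).\tag{4.1}$$

It may be defined arbitrarily when the window crosses the border of the tensor. We keep the $d_n$ largest values and break ties at random. With $g(x)=x$, this includes the known-variance version of STS-$t$ for every $c$, as well as the larger neighborhoods and Gaussian filters considered in [15].

**Theorem 4.5.** *Assume (C2), $d_n\ge s$ and $(2f+1)^Rd_n\le p^{1-\eta}$. There is a constant $c_1>0$, depending only on $R$ and $\eta$, such that in each case below, screening by (4.1) has success probability tending to 0 for some sequence $\theta\in\Theta$.*

*(i) $g(x)=x$, and either $R\ge3$ and $\lambda\le c_1\log p$, or $R=2$ and $\lambda\le c_1\log p/\log(2k)$.*

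*(ii) $g$ is arbitrary, $R\ge3$ and $\lambda\le\frac12\log\log p$.*

For $R\ge3$, part (i) shows that no choice of weights improves the order $\log p$ over connected regions. Part (ii) shows that transforming the utility cannot recover the constant signal level attained by CTS.

## 5. Conclusion

In the independent Gaussian model, we found the exact minimax model size for screening connected regions under (C2) and (C3). Without (C3), we found the order of the minimax signal for $R\ge3$, and for $R=2$ when $\lambda_*\ge2$.

For matrices with $\lambda_*<2$, we only prove the upper bound. The planar detection results in [2, 6] suggest that the signal may tend to 0 slowly in that range. CTS is tuned with a lower bound on the signal, and the procedure in Theorem 4.4(ii) is a benchmark that knows the region to be favored. Theorem 4.1 allows dependent noise, but exact constants under dependence remain open. The results here are theoretical, and the finite-sample behavior of CTS has not been studied numerically.

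## Appendix A: Proofs

### A.1. Proof of Theorem 4.1 and Lemma 4.1

*Proof of Theorem 4.1.* For (i), fix a chain from $J$ that lies inside $\mathcal D$. If $J\notin G_\ell$, the partial sums along this chain reach $-(\ell+1)$ at a step $\ell+1+2i$ for some $i\ge0$. At that step exactly $\ell+1+i$ signs have been negative. By (C1),

$${\rm pr}(J\notin G_\ell)\le\sum_{i\ge0}2^{\ell+1+2i}q_1^{\ell+1+i}\le2(2q_1)^{\ell+1}.$$

For (ii), note that a connected set of size $j$ containing $J$ is the range of a walk of $2(j-1)$ steps from $J$ around a spanning tree. There are therefore at most $\omega^{2j}$ such sets.

Let $j$ be the smaller of $h$ and the distance from $J$ to $\mathcal D$, and suppose that $j>\ell^+$. The first $j$ elements of any chain from $J$ form a connected subset of $\mathcal D^c$. If $J\in G_\ell$, one such set has at least $(j-\ell)/2$ positive signs. Since $j>\ell^+$ implies $\nu(j-\ell)>j$, we obtain

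$${\rm pr}(J\in G_\ell)\le\omega^{2j}2^jq_0^{(j-\ell)/2}=a^{j-2\nu(j-\ell)}\le a^{-\nu(j-\ell)}.$$

We have $h>2\ell\ge\ell^+$. So the indices at distance at least $h$ contribute at most $pa^{-\nu h/2}=pq_0^{h/8}$ in expectation. This proves the first bound.

Every index in $\partial_{j+1}\mathcal D$ has a neighbor in $\partial_j\mathcal D$, and so

$$|\partial_{j+1}\mathcal D|\le3^R|\partial_j\mathcal D|,\qquad j\ge0.\tag{A.1}$$

Since $3^R\le a^{\nu/2}$, the indices at distances $\ell^+<j<h$ contribute at most

$$|\partial_{\ell+1}\mathcal D|\sum_{j>\ell^+}a^{-\nu(j-\ell)/2}\le2a^{-\max(\nu,\ell)/2}|\partial_{\ell+1}\mathcal D|.$$

The last step uses $\nu(j-\ell)\ge\max(\nu,\ell)$ for the first term of the geometric series. □

*Proof of Lemma 4.1.* List each component so that every element after the first is adjacent to an earlier one. Cubes of radius $\ell$ with adjacent centers share at least $(2\ell)^R$ points. Hence each new element adds at most $b_\ell$ points to the neighborhood, with equality along a diagonal. The first element contributes at most $b_\ell+(2\ell)^R$ points, with equality away from the border. There are at most $s/k$ components, and $(2\ell)^R\le\ell b_\ell$. Both claims follow. □

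We record what Theorem 4.1 gives under (3.2). Condition (C1) holds with $q_0=e^{-\gamma^2\lambda/2}$ and $q_1=\frac12e^{-(1-\gamma)^2\lambda/2}$. Suppose that $\lambda$ exceeds a constant depending on $R$ and $\gamma$, that $h\le k$ and that $\ell<h/2$. Then the theorem applies, and for $J\in\mathcal D$,

$${\rm pr}(J\notin G_\ell)\le2e^{-(1-\gamma)^2\lambda(\ell+1)/2},\qquad\nu=\frac{\gamma^2\lambda}{8\log a},\qquad pq_0^{h/8}\le\frac1p.\tag{A.2}$$

### A.2. Proof of Theorem 4.2

The lower bounds in Theorems 4.2 and 4.4 rest on one construction. Let $\theta^0$ have support $\mathcal D_0$. Take $\ell\ge1$, $H\subseteq N_\ell(\mathcal D_0)\setminus\mathcal D_0$ and $\pi\in(0,1)$.

For each $J\in H$, fix a shortest path from $J$ to $\mathcal D_0$, and let $T_J$ be its part outside $\mathcal D_0$. Then $|T_J|\le\ell$, and $J$ is the unique element of $T_J$ farthest from $\mathcal D_0$.

Draw $\sigma\subseteq H$ by including each index independently with probability $\pi$. Set $\mathcal D_\sigma=\mathcal D_0\cup\bigcup_{J\in\sigma}T_J$. Let $\theta^\sigma$ equal $\theta^0$ on $\mathcal D_0$, $\sqrt\lambda$ on $\mathcal D_\sigma\setminus\mathcal D_0$, and 0 elsewhere. Every component of $\mathcal D_\sigma$ contains a component of $\mathcal D_0$. So if $\theta^0\in\Theta$, then $\theta^\sigma\in\Theta$ whenever $|\mathcal D_\sigma|\le s$. We write ${\rm pr}_\Pi$ for the joint law of $\sigma$ and the data.

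**Proposition A.1.** *For every procedure and every $u>0$,*

$${\rm E}_\Pi\Big[1\{\mathcal D_\sigma\subseteq\widehat{\mathcal S}\}\,\frac{|H\setminus\widehat{\mathcal S}|}{|H|}\Big]\le\frac{e^{\lambda\ell/2+u\sqrt{\lambda\ell}}}{\pi|H|}+e^{-u^2/2}.$$

*Proof.* By conditioning on any auxiliary randomness, we may assume that $\widehat{\mathcal S}$ is a function of $Z$. For $J\in H$, define

$$E_J=\{\mathcal D_\sigma\subseteq\widehat{\mathcal S},\ J\notin\widehat{\mathcal S}\},\qquad F_J=\{J\in\mathcal D_\sigma\setminus\widehat{\mathcal S}\subseteq T_J\}.$$

On $F_J$, the index $J$ is the unique missed index farthest from $\mathcal D_0$. Hence the events $F_J$ are disjoint.

On $E_J$ we have $J\notin\sigma$. If $(\sigma,Z)\in E_J$, then $(\sigma\cup\{J\},Z)\in F_J$. Adding $J$ to $\sigma$ multiplies the prior probability by $\pi/(1-\pi)\ge\pi$. It multiplies the likelihood by $\exp(\sqrt{\lambda t}\,\zeta-\lambda t/2)$, where $t=|T_J\setminus\mathcal D_\sigma|\le\ell$ and $\zeta$ is standard normal under $\theta^\sigma$. Since ${\rm pr}(\zeta<-u)\le e^{-u^2/2}$,

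$${\rm pr}_\Pi(F_J)\ge\pi e^{-\lambda\ell/2-u\sqrt{\lambda\ell}}\{{\rm pr}_\Pi(E_J)-e^{-u^2/2}\}.$$

Now sum over $J\in H$ and use $\sum_J{\rm pr}_\Pi(F_J)\le1$. □

*Proof of Theorem 4.2(i).* Let $\ell=\lfloor(1+\epsilon/2)\rho\rfloor$ and $\bar\ell=\lfloor(1+\epsilon)\rho\rfloor$. Under (C3), we eventually have $2\ell<h\le k$. Also $\nu\to\infty$, so eventually $\ell^+\le\bar\ell$.

For $\gamma=\epsilon/20$ we have $(1-\gamma)^2(1+\epsilon/2)\ge1+\epsilon/4$. Thus (A.2) and a union bound give ${\rm pr}(\mathcal D\not\subseteq G_\ell)\le2s^{-\epsilon/4}$.

Since $\bar\ell/k\to0$, Lemma 4.1 gives $|N_{\bar\ell}(\mathcal D)|\le(1+o(1))sb_{\bar\ell}$. Theorem 4.1(ii) and (A.1) give ${\rm E}|G_\ell\setminus N_{\bar\ell}(\mathcal D)|=o(sb_{\bar\ell})$. By Markov's inequality, $|G_\ell|\le d_n$ with probability tending to 1. All bounds are uniform over $\Theta$. □

*Proof of Theorem 4.2(ii).* Let $\ell=\lfloor(1-\epsilon)\rho\rfloor$, which is $O(\log s)$. We first construct $\mathcal D_0$. Put

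$$s'=\lfloor(1-\epsilon/4)s\rfloor,\qquad M=\lceil4s'/m\rceil,\qquad L=\lfloor s'/M\rfloor.$$

If $M=1$, then $L=s'$. Otherwise $L\ge m/8-1$. In both cases $k\le L\le m/4$ for large $m$.

Let $\mathcal D_0$ be a union of $M$ distinct segments

$$\{(0,x_2,\dots,x_R)+(\lceil m/4\rceil+i)(1,\dots,1):1\le i\le L\},$$

where each $x_r$ is a multiple of $4\ell+2$ in $[0,m/4]$. At least $\{m/(16\ell+8)\}^{R-1}$ such segments are available. This exceeds $M$ for large $m$, because $s\le p^{1-\eta}$.

Two different segments are at distance at least $2\ell+1$. To see this, compare the first coordinate with a coordinate in which their offsets differ. Their $\ell$-neighborhoods are thus disjoint, and they are not cut by the border. For large $m$, Lemma 4.1 yields

$$(1-\epsilon/2)s\le|\mathcal D_0|\le(1-\epsilon/4)s,\qquad d_n\le(1-\epsilon/2)|N_\ell(\mathcal D_0)|.$$

Set $\theta^0=\sqrt\lambda\,1_{\mathcal D_0}$. If $\ell=0$, then $d_n<|\mathcal D_0|$ and every procedure fails at $\theta^0$.

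If $\ell\ge1$, take $H=N_\ell(\mathcal D_0)\setminus\mathcal D_0$ and $\pi=s/(\ell|H|\log s)$. The expected number of added indices is at most $s/\log s$, so $\theta^\sigma\in\Theta$ with probability tending to 1.

On the event $\mathcal D_\sigma\subseteq\widehat{\mathcal S}$, we have $|H\setminus\widehat{\mathcal S}|\ge|N_\ell(\mathcal D_0)|-d_n\ge\epsilon|H|/2$. Apply Proposition A.1 with $u=(\log s)^{1/4}$. Since $\lambda\ell/2\le(1-\epsilon)\log s$,

$$\frac\epsilon2\,{\rm pr}_\Pi(\mathcal D_\sigma\subseteq\widehat{\mathcal S})\le s^{-\epsilon+o(1)}+e^{-u^2/2}\to0.$$

The smallest success probability over $\Theta$ therefore tends to 0. □

### A.3. Proof of Theorem 4.3

We use the following result on unpredictable walks.

**Proposition A.2** ([4]). *There are constants $\alpha>1/2$ and $C<\infty$, and an integer-valued process with $S_0=0$ and $|S_{j+1}-S_j|=1$, such that ${\rm pr}(S_{i+j}=x\mid S_0,\dots,S_i)\le Cj^{-\alpha}$ for all $i\ge0$, $j\ge1$ and $x$.*

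*Proof of Theorem 4.3(i).* Let $\ell=\lfloor16\log s/\lambda\rfloor$. For large $C_0$, we have $2\ell<h\le k$, and (A.2) applies. It gives ${\rm pr}(\mathcal D\not\subseteq G_\ell)\le2/s$.

If $\ell=0$, then $|N_{2\ell}(\mathcal D)|\le s\le d_n/2$. If $\ell\ge1$, then Lemma 4.1 gives

$$|N_{2\ell}(\mathcal D)|\le2Rs(5\ell)^{R-1}\le2R(80/C_0)^{R-1}d_n\le d_n/2$$

for large $C_0$. Moreover, $\lambda(\ell+1)\ge16\log s$ implies $\max(\nu,\ell)\to\infty$. By Theorem 4.1(ii) and (A.1), ${\rm E}|G_\ell\setminus N_{2\ell}(\mathcal D)|=o(d_n)$. Markov's inequality completes the proof. □

*Proof of Theorem 4.3(ii).* One of the three terms of $\lambda_*$ is at least $\lambda_*/4$. When $R=2$ and $\lambda_*\ge2$, this is true of the second or the third term. By passing to subsequences, we may treat the terms separately. Since $\Theta$ shrinks as $\lambda$ grows, we may assume that $\lambda$ equals $4c_0$ times the term in question.

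For the third term, we have $\lambda\ge c_0$ and $\rho=(d_n/s)^{1/(R-1)}/(2c_0)$. If $c_0\le1/8$, then

$$b_{\lfloor\rho/2\rfloor}\ge(2\lfloor\rho/2\rfloor+1)^{R-1}\ge(\rho/2)^{R-1}\ge2d_n/s.$$

So Theorem 4.2(ii) applies with $\epsilon=1/2$.

For the other two terms, let $\Gamma$ be a random path of $k$ indices that starts at the origin. Let $\Gamma'$ be an independent copy, and set $K={\rm E}\,e^{\lambda|\Gamma\cap\Gamma'|}$. Choose $J$ uniformly from the set $\mathcal A$ of indices whose coordinates all lie in $(m/4,3m/4]$. Put $\theta=\sqrt\lambda\,1_{J+\Gamma}$, which belongs to $\Theta$.

For fixed $J$, the likelihood ratio of the mixture over $\Gamma$ against $\theta=0$ has second moment $K$. Two applications of the Cauchy–Schwarz inequality bound the average success probability by

$$\frac1{|\mathcal A|}\sum_{J\in\mathcal A}\{K\,{\rm pr}_0(J\in\widehat{\mathcal S})\}^{1/2}\le\Big(\frac{Kd_n}{|\mathcal A|}\Big)^{1/2}=O\{(Kp^{-\eta})^{1/2}\}.$$

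For the second term of $\lambda_*$, take a fixed path. Then $K=e^{\lambda k}=p^{4c_0}$, and it suffices that $4c_0<\eta$.

For the first term, we have $R\ge3$. Take $\Gamma=\{(j,S_j,\widetilde S_j,0,\dots,0):0\le j<k\}$, where $S$ and $\widetilde S$ are independent copies of the process in Proposition A.2. Given $\Gamma'$ and the first $i$ steps of $\Gamma$, the two paths meet at step $i+j$ with probability at most $C^2j^{-2\alpha}$. Let $K_0=\sum_{j\ge1}C^2j^{-2\alpha}<\infty$. Expanding

$$e^{\lambda|\Gamma\cap\Gamma'|}=e^\lambda\prod_{j=1}^{k-1}\big[1+(e^\lambda-1)1\{\Gamma_j=\Gamma'_j\}\big]$$

gives $K\le e^\lambda\sum_{i\ge0}\{(e^\lambda-1)K_0\}^i$. This is a finite constant when $\lambda=4c_0$ is small enough. □

### A.4. Proof of Theorem 4.4

*Proof of (i).* We have $\ell=O(\log v)$ and $v\le3^Rs$. Split $H_\ell$ into classes according to the residues of the coordinates modulo $2\ell+1$. There are at most $(2\ell+1)^R=v^{o(1)}$ classes, and $|H_\ell|\ge v$. The classes with fewer than $v^{1-\epsilon/2}$ elements therefore contain $o(|H_\ell|)$ indices in total.

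Let $H$ be any other class. Use the construction of Appendix A.2 with

$$\pi=|H|^{-1/2}e^{-\lambda\ell/2}/\log v.$$

All estimates below are uniform in $H$. The sets $T_J$, $J\in H$, are disjoint. So the likelihood ratio of the mixture against $\theta^0$ has second moment

$$\prod_{J\in H}\{1+\pi^2(e^{\lambda|T_J|}-1)\}\le\exp\{(\log v)^{-2}\}\to1.$$

Hence the total variation distance between the two laws of the data tends to 0.

The expected number of added indices is at most $\ell|H|^{1/2}\le\ell(2\ell+1)^{R/2}s^{1/2}=o(s)$. Thus $\theta^\sigma\in\Theta$ with probability tending to 1, and a uniformly SURE procedure has ${\rm pr}_\Pi(\mathcal D_\sigma\subseteq\widehat{\mathcal S})\to1$.

Take $u=(\log v)^{1/4}$. Since $\lambda\ell\le(1-\epsilon)\log v/2$, the first term in Proposition A.1 is

$$|H|^{-1/2}e^{\lambda\ell+u\sqrt{\lambda\ell}}\log v\le v^{-\epsilon/4+o(1)}.$$

It follows that ${\rm E}_\Pi|H\setminus\widehat{\mathcal S}|=o(|H|)$. By the total variation bound, the same holds under $\theta^0$. Summing over the classes proves (i). □

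*Proof of (ii).* Use (3.2) with $\gamma=\epsilon/20$. Let

$$\ell=\lfloor(1+\epsilon/2)\rho_0\rfloor,\qquad\ell_1=\lfloor3\log s/\lambda\rfloor,\qquad z=(\log v/2)^{1/2}.$$

Eventually $2\max(\ell,\ell_1)<h\le\min(k,\log p)$. By (A.2), $\mathcal D\subseteq G_{\ell_1}$ with probability tending to 1, uniformly over $\Theta$.

We raise an alarm if either of the following occurs:

(a) $G_{\ell_1}\not\subseteq N_h(\mathcal D_0)$;

(b) some connected $A\subseteq H_h$ with $|A|=\ell+1$ has $\|Z_A\|_2>(2+\epsilon/8)z$.

The procedure returns $G_{\ell_1}$ after an alarm, and $N_\ell(\mathcal D_0)\cup G_\ell$ otherwise.

We first show that it is uniformly SURE. Let $F=\mathcal D\setminus N_\ell(\mathcal D_0)$. It suffices to show that, with probability tending to 1, either there is an alarm or $F\subseteq G_\ell$. There are three cases.

If $\mathcal D\not\subseteq N_h(\mathcal D_0)$, then (a) occurs whenever $\mathcal D\subseteq G_{\ell_1}$.

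If $|F|\le v^{1/4}$, then (A.2) gives ${\rm pr}(F\not\subseteq G_\ell)\le2v^{1/4}v^{-(1+\epsilon/4)/4}\to0$.

In the remaining case, $\mathcal D\subseteq N_h(\mathcal D_0)$ and $|F|>v^{1/4}$. Choose at least $v^{1/4}/(4\ell+1)^R=v^{1/4-o(1)}$ elements of $F$ at mutual distances greater than $2\ell$. Each lies in a connected set $A\subseteq\mathcal D$ of size $\ell+1$. These sets are disjoint, and they are contained in $H_h$. For each of them,

$$\|Z_A\|_2\ge\|\theta_A\|_2+\zeta_A,\qquad\|\theta_A\|_2\ge\{\lambda(\ell+1)\}^{1/2}\ge(1+\epsilon/5)z,$$

where the $\zeta_A=\langle\xi_A,\theta_A\rangle/\|\theta_A\|_2$ are independent standard normal variables. Their maximum is at least $(1-o(1))z$ with probability tending to 1. Hence (b) occurs with probability tending to 1.

Now let $\theta=\theta^0$. By Theorem 4.1(ii) and (A.2), event (a) has probability at most $1/p$.

We have $|H_h|\le(2h+1)^Rv=v^{1+o(1)}$, and $\ell=o(\log v)$ because $\lambda\to\infty$. So there are at most $|H_h|\omega^{2(\ell+1)}=v^{1+o(1)}$ sets in (b). Gaussian concentration gives ${\rm pr}(\|\xi_A\|_2>\sqrt{\ell+1}+x)\le e^{-x^2/2}$. For large $v$, each set therefore triggers (b) with probability at most $v^{-1-\epsilon/10}$. Thus there is no alarm with probability tending to 1.

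Finally, $\nu\to\infty$, so eventually $\ell^+\le\bar\ell$. Theorem 4.1(ii) gives

$${\rm E}_{\theta^0}|G_\ell\setminus N_{\bar\ell}(\mathcal D_0)|=o(|\partial_{\ell+1}\mathcal D_0|)+O(1/p).$$

The size $|\partial_{\ell+1}\mathcal D_0|$ equals $|H_1|$ if $\ell=0$. Otherwise it is at most $3^R|H_{\bar\ell}|$, by (A.1). □

### A.5. Proof of Theorem 4.5

Normalize $w$ so that $\|w\|_2=1$. Let $W=\sum_Iw_Ig(|\xi_I|)$, and let

$$t=\sup\{x:{\rm pr}(W\ge x)\ge p^{-\eta/2}/4\}.$$

Then ${\rm pr}(W\ge t)\ge p^{-\eta/2}/4\ge{\rm pr}(W>t)$. We take $\theta=\sqrt\lambda\,1_{J+\Gamma}$, where $J$ is a central index and $\Gamma$ is a path of $k$ indices from the origin, chosen below.

The tensor contains at least $2^{-R}p^\eta d_n$ disjoint windows of side $2f+1$. At most $k\le d_n$ of them meet $\mathcal D$. The utilities at the centers of the others are independent copies of $W$. So, with probability tending to 1, at least a constant multiple of $p^{\eta/2}d_n$ utilities are at least $t$. On this event, if $\phi_J^{w,g}\le t$, then $J$ is selected with conditional probability $O(p^{-\eta/2})$. It remains to choose $\Gamma$ so that

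$${\rm pr}_\theta(\phi_J^{w,g}>t)\to0.\tag{A.3}$$

Draw $V_2,\dots,V_R$ independently and uniformly from $[0,1)$. Consider the random path

$$\Gamma_j=(j,\lfloor jV_2\rfloor,\dots,\lfloor jV_R\rfloor),\qquad0\le j<k.$$

For $j\ge1$, the point $\Gamma_j$ is uniform on $\Lambda_j=\{j\}\times\{0,\dots,j-1\}^{R-1}$. Put $\Lambda_0=\{0\}$.

*Proof of (i).* By the Cauchy–Schwarz inequality,

$${\rm E}\sum_{j<k}w_{\Gamma_j}\le\Big(1+\sum_{1\le j<k}j^{1-R}\Big)^{1/2}=:Q^{1/2}.$$

Here $Q\le3$ for $R\ge3$, and $Q\le3\log(2k)$ for $R=2$. Fix a path with $\sum_jw_{\Gamma_j}\le Q^{1/2}$. Then $\phi_J^{w,g}\le W'+(\lambda Q)^{1/2}$, where $W'$ is a copy of $W$ and has variance at most 1.

We next bound $t$ from below. For a standard normal $\xi$, let $\psi(x)=\log{\rm E}\,e^{x(|\xi|-{\rm E}|\xi|)}$. Gaussian concentration gives $\psi(x)\le x^2/2$. The function $\psi(x)/x^2$ is continuous and positive on $(0,\infty)$, and it has positive limits at both ends. So $\psi(x)\ge c_2x^2$ for some $c_2>0$ and all $x\ge0$. Hence

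$$e^{c_2x^2}\le{\rm E}\,e^{x(W-{\rm E}W)}\le e^{x^2/2}.$$

The Paley–Zygmund inequality now gives

$${\rm pr}\{W-{\rm E}W\ge c_2x-(\log2)/x\}\ge e^{-2x^2}/4.$$

Taking $x=(\eta\log p)^{1/2}/2$, we obtain $t\ge{\rm E}W+c_2(\eta\log p)^{1/2}/4$ for large $p$. For small enough $c_1$, Chebyshev's inequality yields (A.3). □

*Proof of (ii).* Let $n_j$ be the number of points of $\Lambda_j$ whose weight is at least $w_{\Gamma_j}$. Ordering $\Lambda_j$ by weight shows that ${\rm E}(1/n_j)\le(1+\log|\Lambda_j|)/|\Lambda_j|$. These bounds are summable for $R\ge3$. We can therefore fix a path with $\sum_j1/n_j\le C_1$, where $C_1$ depends only on $R$.

Moving a signal to a null position of at least the same weight makes $\phi_J^{w,g}$ stochastically larger. This is a standard interchange argument [17]. Indeed, the density ratio of $|\sqrt\lambda+\xi|$ to $|\xi|$ is proportional to $\cosh(\sqrt\lambda x)$, which is increasing for $x\ge0$. The unordered pair of absolute values at the two positions has the same law before and after the move. Given this pair, the larger value sits at the signal with the same probability in both configurations, and this probability is at least $1/2$. The weighted sum is larger when the larger value has the larger weight, which proves the claim.

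For each $j$ independently, move the signal from $\Gamma_j$ to a uniformly chosen one of the $n_j$ points. The likelihood ratio of the resulting mixture against $\theta=0$ has second moment

$$\prod_j\Big(1+\frac{e^\lambda-1}{n_j}\Big)\le\exp(C_1e^\lambda)\le\exp\{C_1(\log p)^{1/2}\}=p^{o(1)}.$$

By stochastic domination and the Cauchy–Schwarz inequality, ${\rm pr}_\theta(\phi_J^{w,g}>t)\le p^{-\eta/4+o(1)}$. This proves (A.3). □
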